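\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gap}{\mathcal{E}_N}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{\bf Mean Field Games with Multiplicative Noises:\\ Asymptotic Nash Equilibria without a Consistent Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper concerns infinite-horizon linear-quadratic games in which $N$ nonuniform agents with multiplicative noises track their state average. Wang, Ni and Zhang obtained decentralized $\varepsilon$-Nash strategies for nonnegative weights, assuming that the consistency equation is solvable. We remove this assumption and allow indefinite weights. Suppose that, on a compact parameter set, the single-agent Riccati equation has a stabilizing solution with positive definite effective control weight. Then strategies computed from the empirical parameter distribution form an $O(N^{-1/2})$-Nash equilibrium. For nonnegative weights, a variant gives $O(1/N)$. Under a nondegeneracy condition on the noise, the first design is optimal among all decentralized strategies, up to a constant factor and an additive $O(1/N)$. If, in addition, the parameter distribution converges at rate $N^{-1/2}$ and the limiting consistency equation is unsolvable, the best attainable $\varepsilon$ has exact order $N^{-\gamma}$. The exponents that occur are precisely the rationals in $[1/2,1)$ with even reduced denominator.

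\section{Introduction}

Mean field games \cite{HCM07}, \cite{LL07} provide decentralized strategies for large populations in two steps. One first finds a mean trajectory that is reproduced by the optimal responses to it. One then checks that these responses form an $\varepsilon$-Nash equilibrium of the finite game.

For linear-quadratic (LQ) systems with nonuniform agents and control-dependent noises, this was carried out by Wang, Ni and Zhang \cite{WNZ}. Their main result \cite[Theorem 3.8]{WNZ} gives $\varepsilon=O(\epsilon_N+N^{-1/2})$, where $\epsilon_N$ accounts for the error in the parameter distribution. It requires stabilizability, detectability and weights $Q\ge0$, $R>0$. It also requires their assumption A5), which states that the first step can be completed.

Later work improved the rate and enlarged the model. On a finite horizon, Huang and Yang \cite{HY21} proved $\varepsilon=O(1/N)$ for uniform agents with controlled diffusions and indefinite weights, provided that two limiting Riccati equations are solvable. See also \cite{CS24} for indefinite weights, and \cite{Liu26} for Nash bounds in entropy-regularized games with continuous types. Wang, Zhang, Fu and Liang \cite{WZFL} found exact equilibria against decentralized deviations. For the infinite-horizon tracking cost considered here, they need a Hamiltonian matrix without imaginary eigenvalues. Related spectral or solvability conditions appear in \cite{CH18}, \cite{CSW25}.

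Such conditions can fail on an open set of parameters, as the example in Section \ref{sec:ex} shows. We ask whether the finite game then still has decentralized asymptotic equilibria, and how accurate they can be. To our knowledge, neither question has been answered.

Section \ref{sec:form} formulates the problem. Section \ref{sec:design} constructs strategies from a damped consistency equation and proves their equilibrium property. Section \ref{sec:opt} determines the best possible order of $\varepsilon$. Section \ref{sec:ex} treats a scalar example, and Section \ref{sec:end} contains closing remarks.

The contributions are as follows. Each assumes a compact parameter set and the single-agent Riccati condition \textbf{H3)} below.
(i) The conclusion $\varepsilon=O(N^{-1/2})$ holds without A5) and without sign conditions on $Q,R$, when the design uses the empirical parameter distribution. A design based on another distribution adds a mismatch term (Theorem \ref{main}).
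(ii) For $Q,R\geq0$, we obtain $\varepsilon=O(1/N)$ with an explicit constant, again without A5) (Theorem \ref{pos}).
(iii) Under the noise condition \textbf{H4)}, we prove a lower bound for all decentralized strategies that matches our design up to $O(1/N)$ and a constant factor (Theorem \ref{opt}). For parameter distributions converging at rate $N^{-1/2}$, we find all possible exponents (Theorem \ref{rate} and Proposition \ref{all}). In particular, the order in (i) cannot be improved.

Several tools are borrowed. Imaginary damping, and its analysis by compactness, come from the limiting absorption principle of scattering theory \cite{Ag75}. The induction in Lemma \ref{heart} adapts the usual proof that the stable subspace of a Hamiltonian matrix is a graph \cite[Chapter 13]{ZDG}. The expansion in Lemma \ref{expo} i) follows classical Wiener--Hopf theory. For (ii), we use Browder's damping of a nonexpansive map \cite{Br67}. Nonexpansive mean field maps were exploited in \cite{GPCL} for deterministic finite-dimensional problems.

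We use the following notation. The Euclidean norm is $|\cdot|$, and $\ii=\sqrt{-1}$. For functions or processes on $[0,\infty)$, put
$$\langle f,g\rangle=\E\int_0^\infty f^*g\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_Q^2=\langle f,Qf\rangle .$$
The last quantity may be negative. Let $\HH=L^2([0,\infty),\mathbb C^n)$, and let $\HH_\lambda$ be the space with norm $\|f\|_{(\lambda)}=\|e^{-\lambda t}f\|$. The letter $c$ denotes positive constants that do not depend on $N$ or on the agents' parameters. We write $f\asymp g$ if $f\le cg$ and $g\le cf$.

\section{Problem Formulation}\label{sec:form}

The model is that of \cite{WNZ}. Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^r$, and
\begin{align}
dx_i&=[A(\theta_i)x_i+Bu_i]dt+[Cx_i+Du_i]dW_i,\\
J_i(u_i,u_{-i})&=\E\int_0^\infty e^{-\rho t}\big\{(x_i-x^{(N)})^TQ(x_i-x^{(N)})+u_i^TRu_i\big\}dt.
\end{align}
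Here $x^{(N)}=\frac1N\sum_jx_j$, $\rho\ge0$, the matrices $Q,R$ are symmetric, and the $W_i$ are scalar standard Brownian motions. Let $F_N$ be the empirical distribution of $\theta_1,\dots,\theta_N$.

From now on, $x_i$ and $u_i$ stand for $e^{-\rho t/2}x_i$ and $e^{-\rho t/2}u_i$. This replaces $A(\theta)$ by $A_\theta=A(\theta)-\frac\rho2I$ and gives
$$J_i=\|x_i-x^{(N)}\|_Q^2+\|u_i\|_R^2.$$
A subscript $\theta_i$ is abbreviated to $i$.

Let $\mathcal F^i_t=\sigma(x_i(0),W_i(s),s\le t)$ and $\mathcal F_t=\bigvee_i\mathcal F^i_t$. Let $L^2_{\mathcal F}$ be the space of real $\mathcal F_t$-progressive processes with finite norm. The centralized and decentralized control sets are
$$\mathcal U_{c,i}=\{u_i\in L^2_{\mathcal F}:\|x_i\|<\infty\},\qquad
\mathcal U_i=\{u_i\in\mathcal U_{c,i}:u_i\text{ is }\mathcal F^i_t\text{-progressive}\}.$$
For $u\in\mathcal U_d=\mathcal U_1\times\dots\times\mathcal U_N$, define
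$$\gap(u)=\max_i\Big\{J_i(u_i,u_{-i})-\inf_{u_i'\in\mathcal U_{c,i}}J_i(u_i',u_{-i})\Big\},\qquad
\varepsilon_N^*=\inf_{u\in\mathcal U_d}\gap(u).$$
Thus $u$ is an $\varepsilon$-Nash equilibrium exactly when $\gap(u)\le\varepsilon$.

\textbf{Problem (P).} \emph{Construct decentralized strategies with $\gap\to0$, and find the order of $\varepsilon_N^*$.}

Our standing assumptions are listed next. The labels A1)--A5) always refer to \cite{WNZ}.

\textbf{H1)} All initial states and Brownian motions are mutually independent, $\E x_i(0)=\bar x_0$, and $\E|x_i(0)|^2\le c$.

\textbf{H2)} The parameters lie in a compact set $\Theta\subset\mathbb R^d$, on which $A(\cdot)$ is continuous.

\textbf{H3)} For each $\theta\in\Theta$, there is a symmetric $P_\theta$ such that $\Upsilon_\theta=R+D^TP_\theta D>0$ and
\begin{equation}\label{are}
A_\theta^TP_\theta+P_\theta A_\theta+C^TP_\theta C+Q-K_\theta^T\Upsilon_\theta K_\theta=0,\qquad
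K_\theta=-\Upsilon_\theta^{-1}(B^TP_\theta+D^TP_\theta C).
\end{equation}
Moreover, $dx=\bar A_\theta x\,dt+\bar C_\theta x\,dW$ is mean-square stable, where $\bar A_\theta=A_\theta+BK_\theta$ and $\bar C_\theta=C+DK_\theta$.

\begin{remark}
Condition \textbf{H3)} involves one agent only. By \cite[Lemma 3.1]{WNZ}, it follows from A3)--A4) imposed on $\Theta$, that is, from stabilizability, exact detectability, $Q\ge0$ and $R>0$. It also allows indefinite weights. Our filtrations contain the state filtrations of \cite{WNZ}, but each strategy constructed below is a feedback of the agent's own state.
\end{remark}

\section{Strategy Design and Analysis}\label{sec:design}

\subsection{Optimal control for the limiting problem}

Put $S_\theta=B\Upsilon_\theta^{-1}B^T\ge0$, $\pi_i=\E[x_i(0)^TP_ix_i(0)]$, and
$$(\Gamma_\theta f)(t)=\int_0^te^{\bar A_\theta(t-s)}f(s)ds,\qquad
(\Gamma_\theta^*f)(t)=\int_t^\infty e^{\bar A_\theta^T(s-t)}f(s)ds.$$
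The first lemma collects standard facts in the uniform form that we need.

\begin{lemma}\label{basic}
Let \textbf{H1)}--\textbf{H3)} hold.

i) $P_\theta$ is unique and continuous in $\theta$. There is $a>0$ such that $|e^{\bar A_\theta t}|\le ce^{-2at}$ for $\theta\in\Theta$, $t\geq0$.

ii) The elements of $\mathcal U_{c,i}$ are the controls $u_i=K_ix_i+v_i$ with $v_i\in L^2_{\mathcal F}$. The state is $x_i=x_i^0+X_iv_i$, where $X_i$ is linear and $\|x_i^0\|+\|X_i\|\le c$. Moreover,
\begin{equation}\label{square}
\|x_i\|_Q^2+\|u_i\|_R^2=\pi_i+\|v_i\|_{\Upsilon_i}^2 .
\end{equation}

iii) If $y\in L^2_{\mathcal F}$ is adapted to $\bigvee_{j\ne i}\mathcal F_t^j$, then $(X_i^*y)(t)=B^T\E[(\Gamma_i^*y)(t)\,|\,\mathcal F_t]$.
\end{lemma}

\emph{Proof.} See Appendix \ref{appA}. \hfill$\Box$

For a real $m\in\HH$, the lemma shows that $\|x_i-m\|_Q^2+\|u_i\|_R^2$ is minimized by
\begin{equation}\label{track}
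u_i[m]=K_ix_i+v_i[m],\qquad v_i[m]=\Upsilon_i^{-1}B^T\Gamma_i^*Qm .
\end{equation}
This is the tracking law of \cite{WNZ}. Its state $x_i[m]$ satisfies
$$\|x_i[m]\|\le c(1+\|m\|),\qquad \E x_i[m]=e^{\bar A_it}\bar x_0+\Gamma_iS_i\Gamma_i^*Qm .$$

\subsection{Design of control strategies}

For a probability measure $G$ on $\Theta$, define
$$T_G=\int\Gamma_\theta S_\theta\Gamma_\theta^*\,dG,\qquad L_G=I-T_GQ,\qquad b_G(t)=\int e^{\bar A_\theta t}\bar x_0\,dG .$$
When $G=F_N$, we write $T_N,L_N,b_N$. The consistency equation is $L_Gm=b_G$. Assumption A5) says that it has a solution in $\HH$ when $G$ is the limit $F$ of $F_N$.

The operator $T_G$ is self-adjoint on $\HH$. By Young's inequality and dominated convergence, $\Gamma_\theta$ and $\Gamma_\theta^*$ are bounded and norm-continuous in $\theta$ on each $\HH_\lambda$, $0\le\lambda\le a$. Since $\Theta$ is compact, weak convergence $G_k\to G$ implies $T_{G_k}\to T_G$ and $b_{G_k}\to b_G$ in norm on these spaces. In particular, the distance
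$$d(G,G')=\|T_G-T_{G'}\|_{\HH\to\HH}+\|b_G-b_{G'}\|$$
satisfies $d(F_N,F)\to0$ whenever $F_N\to F$ weakly.

We replace the consistency equation by the damped equation
\begin{equation}\label{damp}
m^\delta=b_G+T_G(Q+\ii\delta I)m^\delta,\qquad 0<\delta\le1,
\end{equation}
and use the strategies
\begin{equation}\label{strat}
\hat u_i=u_i[\re m^\delta],\qquad i=1,\dots,N.
\end{equation}

Two lemmas prepare the analysis of \eqref{damp}. For $m\in\HH_a$ and $|\re z|<2a$, set $(\Pi m)(\theta)=(\Gamma_\theta^*Qm)(0)$ and
\begin{align*}
\Delta(z)&=I-\int(z-\bar A_\theta)^{-1}S_\theta(-z-\bar A_\theta^T)^{-1}Q\,dG,\\
g_m(z)&=\int(z-\bar A_\theta)^{-1}\big[\bar x_0-S_\theta(-z-\bar A_\theta^T)^{-1}(\Pi m)(\theta)\big]dG .
\end{align*}
Both functions are analytic. In the strip $|\re z|\le a$, we have $\Delta(z)\to I$ as $|z|\to\infty$, and
\begin{equation}\label{gbound}
|g_m(z)|\le c(1+\|m\|_{(a)})/(1+|z|).
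\end{equation}
Hence $\det\Delta$ has finitely many zeros there. Fix $\lambda=\lambda(G)\in(0,a)$ so that all zeros with $|\re z|\le\lambda$ lie on the imaginary axis. Write $\mathcal Lf$ for the Laplace transform of $f$.

\begin{lemma}\label{fred}
Let \textbf{H2)}--\textbf{H3)} hold. For $m\in\HH_\lambda$,
\begin{equation}\label{lap}
\Delta\,\mathcal Lm=\mathcal L(L_Gm-b_G)+g_m
\end{equation}
a.e.\ on $\re z=\lambda$, and also on $\re z=0$ if $m\in\HH$. In $\HH_\lambda$, every bounded sequence whose image under $L_G$ converges has a convergent subsequence. Thus $L_G$ has finite-dimensional kernel and closed range in $\HH_\lambda$.
\end{lemma}

\emph{Proof.} See Appendix \ref{appA}. \hfill$\Box$

\begin{lemma}\label{heart}
Let \textbf{H2)}--\textbf{H3)} hold. Let $G_k\to G$ weakly, and let $\delta_k,\alpha_k\ge0$ tend to zero. Suppose that $w_k\in\HH$ satisfy
$$w_k=\alpha_kb_{G_k}+T_{G_k}(Q+\ii\delta_kI)w_k,\qquad \delta_k\|w_k\|^2\to0,\qquad w_k\to w\ \text{ in }\HH_a .$$
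Then $w=0$. In particular, $L_G$ is injective on $\HH$.
\end{lemma}

\emph{Proof.} Write $[\xi]_k=\int\xi\,dG_k$ and define
$$p_k(t,\theta)=\big(\Gamma_\theta^*(Q+\ii\delta_kI)w_k\big)(t),\qquad
\xi_k(t,\theta)=\alpha_ke^{\bar A_\theta t}\bar x_0+\big(\Gamma_\theta S_\theta p_k(\cdot,\theta)\big)(t).$$
Then $w_k=[\xi_k]_k$. In the space $C(\Theta,\mathbb C^{2n})$ with norm $|\cdot|_\infty$, the pair $Z_k=(\xi_k,p_k)$ solves $\dot Z=M_kZ$, where
$$M_k(\xi,p)=\big(\bar A_\theta\xi+S_\theta p,\ -\bar A_\theta^Tp-(Q+\ii\delta_kI)[\xi]_k\big).$$
The operators $M_k$ are uniformly bounded. They converge strongly to the operator $M$ defined with $G$ and $\delta=0$. Lemma \ref{basic} i) and Young's inequality give
$$Z_k(0)\to Z^0:=(0,\Pi w),\qquad \int_0^\infty|Z_k(t)|_\infty^2dt\le c(\alpha_k^2+\|w_k\|^2).$$

Consider the quadratic form
$$\mathcal H_k(\xi,p)=\int\big(p^*S_\theta p+2\re\,p^*\bar A_\theta\xi\big)dG_k+[\xi]_k^*Q[\xi]_k ,$$
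and let $\mathcal H$ be the same form for $G$. Along any solution of $\dot Z=M_kZ$,
$$\frac{d}{dt}\mathcal H_k=2\re\int\big(\dot p+\bar A_\theta^Tp+Q[\xi]_k\big)^*\dot\xi\,dG_k
=2\re\big\{(-\ii\delta_k[\xi]_k)^*[\dot\xi]_k\big\}.$$
The modulus of this derivative is at most $c\delta_k|Z|_\infty^2$. For each $l\ge0$, $M_k^lZ_k$ is a square-integrable solution, so $\mathcal H_k$ tends to zero along it on some sequence of times going to infinity. Integration yields
$$|\mathcal H_k(M_k^lZ_k(0))|\le c_l\,\delta_k(\alpha_k^2+\|w_k\|^2)\to0 .$$
Therefore $\mathcal H(M^lZ^0)=0$ for all $l\ge0$.

Write $M^lZ^0=(\xi^l,p^l)$, so that $\xi^0=0$. Suppose $\xi^l=0$ $G$-a.e. Then $\mathcal H(\xi^l,p^l)=0$ reads $\int(p^l)^*S_\theta p^l\,dG=0$. Since $S_\theta\ge0$, we get $S_\theta p^l=0$, and hence $\xi^{l+1}=0$, $G$-a.e. By induction this holds for every $l$. For each $t$, it follows that
$$w_k(t)=[\xi_k(t)]_k\to\sum_{l\ge0}\frac{t^l}{l!}\int\xi^l\,dG=0 .$$
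Thus $w=0$. For the last assertion, take constant sequences with $\delta_k=\alpha_k=0$. \hfill$\Box$

The next theorem takes the place of A5). Its first bound alone would give $\|m^\delta\|^2\le c/\delta^2$, which does not make the residual $\ii\delta T_Gm^\delta$ small. The second bound gains a factor $\delta$.

\begin{theorem}\label{lapthm}
Let \textbf{H2)}--\textbf{H3)} hold. Equation \eqref{damp} has a unique solution in $\HH$. With $c$ independent of $G$ and of $\delta\in(0,1]$,
$$\|(L_G-\ii\delta T_G)^{-1}\|\le c/\delta,\qquad \|m^\delta\|^2\le c/\delta .$$
\end{theorem}

\emph{Proof.} Let $Q_\delta=Q+\ii\delta I$. The imaginary part of $Q_\delta^{-1}-T_G$ is $-\delta(Q^2+\delta^2I)^{-1}$. By the Lax--Milgram lemma, this operator has an inverse of norm at most $c/\delta$. Hence $L_G-\ii\delta T_G=(Q_\delta^{-1}-T_G)Q_\delta$ has the inverse $I+T_G(Q_\delta^{-1}-T_G)^{-1}$. This proves solvability and the first bound.

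Pair \eqref{damp} with $Q_\delta m^\delta$ and take imaginary parts:
\begin{equation}\label{energy}
\delta\|m^\delta\|^2=\operatorname{Im}\langle b_G,Q_\delta m^\delta\rangle\le c\|m^\delta\|_{(a)} .
\end{equation}
It remains to bound the last norm uniformly. Suppose that the solutions $m_k$ for some $(G_k,\delta_k)$ satisfy $\|m_k\|_{(a)}\to\infty$. The first bound forces $\delta_k\to0$. Passing to a subsequence, assume $G_k\to G$ weakly.

Let $\lambda=\lambda(G)$, $\alpha_k=1/\|m_k\|_{(\lambda)}$ and $w_k=\alpha_km_k$. Then $\alpha_k\to0$, $\|w_k\|_{(\lambda)}=1$, and
$$L_Gw_k=(L_G-L_{G_k})w_k+\ii\delta_kT_{G_k}w_k+\alpha_kb_{G_k}\to0\quad\text{in }\HH_\lambda .$$
By Lemma \ref{fred}, a subsequence converges in $\HH_\lambda$, hence in $\HH_a$, to some $w\ne0$. But \eqref{energy} gives $\delta_k\|w_k\|^2\le c\alpha_k\to0$. This contradicts Lemma \ref{heart}. \hfill$\Box$

\subsection{Asymptotic Nash equilibrium}

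Let $u\in\mathcal U_d$, with $u_j=K_jx_j+v_j$. Put $\kappa=1-1/N$ and $y_i=\frac1N\sum_{j\ne i}x_j$. By \eqref{square},
$$J_i=\pi_i+\|v_i\|_{\Upsilon_i}^2-(1-\kappa^2)\|x_i\|_Q^2-2\kappa\langle x_i,Qy_i\rangle+\|y_i\|_Q^2 .$$
A deviation of agent $i$ does not affect $y_i$. Replacing $v_i$ by $v_i+w$ therefore changes $J_i$ by
\begin{equation}\label{incr}
2\langle \nabla_i,w\rangle+\|w\|_{\Upsilon_i}^2-(1-\kappa^2)\|X_iw\|_Q^2,
\end{equation}
where
\begin{equation}\label{grad}
\nabla_i=\Upsilon_iv_i-X_i^*Q\big[x^{(N)}+\tfrac1N(x_i-x^{(N)})\big].
\end{equation}

\begin{lemma}\label{gaplem}
Let \textbf{H1)}--\textbf{H3)} hold. There is $N_0$ such that $\gap(u)\asymp\max_i\|\nabla_i\|^2$, uniformly over $N\ge N_0$ and $u\in\mathcal U_d$. For such $N$ and every real $m\in\HH$,
\begin{equation}\label{upper}
\gap(u[m])\le c\Big(\|L_Nm-b_N\|^2+\frac{1+\|m\|^2}{N}\Big).
\end{equation}
\end{lemma}

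\emph{Proof.} We have $1-\kappa^2\le2/N$. For large $N$, the quadratic part of \eqref{incr} thus lies between two fixed positive multiples of $\|w\|^2$. Minimizing over $w\in L^2_{\mathcal F}$ proves the first claim.

For $u=u[m]$, Lemma \ref{basic} iii) gives $\Upsilon_iv_i=X_i^*Qm$, so
\begin{equation}\label{gradm}
\nabla_i=X_i^*Q\big[m-x^{(N)}-\tfrac1N(x_i-x^{(N)})\big].
\end{equation}
By independence,
$$\|m-x^{(N)}\|^2=\|L_Nm-b_N\|^2+\frac1{N^2}\sum_j\|x_j-\E x_j\|^2 .$$
Now use $\|x_j\|\le c(1+\|m\|)$. \hfill$\Box$

\begin{theorem}\label{main}
Let \textbf{H1)}--\textbf{H3)} hold, let $N\ge N_0$, and let $\theta_1,\dots,\theta_N\in\Theta$ be arbitrary. Let $G$ be a probability measure on $\Theta$, and suppose that
$$N^{-1/2}+d(F_N,G)\le\delta\le1 .$$
Then the strategies \eqref{strat} form a $c\delta$-Nash equilibrium, with $c$ independent of $G$ and $\delta$. In particular, the choice $G=F_N$, $\delta=N^{-1/2}$ gives
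$$J_i(\hat u_i,\hat u_{-i})\le\inf_{u_i\in\mathcal U_{c,i}}J_i(u_i,\hat u_{-i})+\frac{c}{\sqrt N},\qquad i=1,\dots,N.$$
\end{theorem}

\emph{Proof.} We have $L_Gm^\delta-b_G=\ii\delta T_Gm^\delta$, and $L_G,b_G$ are real. For $m=\re m^\delta$, this gives
$$\|L_Nm-b_N\|\le c\,(\delta+d(F_N,G))(1+\|m^\delta\|).$$
By \eqref{upper} and Theorem \ref{lapthm},
\begin{equation}\label{final}
\gap(\hat u)\le c\,\delta^2(1+\|m^\delta\|^2)\le c\,\delta .
\end{equation}
\hfill$\Box$

\begin{remark}
If $F_N\to F$ weakly, one may take $G=F$ and obtain $\varepsilon=O(d(F_N,F)+N^{-1/2})\to0$. If A5) also holds, with solution $\bar x$, then $\|L_N\bar x-b_N\|$ is the number $\epsilon_N$ of \cite{WNZ}. In that case \eqref{upper} gives $O(\epsilon_N^2+1/N)$ for the strategies of \cite{WNZ}, in line with the finite-horizon rate of \cite{HY21}.
\end{remark}

\subsection{The case with nonnegative weights}

Assumption A5) can fail even under A1)--A4). For instance, take $\rho=A=C=0$ and $B=D=Q=R=1$. Consistency then forces $\ddot m=0$, so there is no solution in $\HH$ when $\bar x_0\ne0$. For nonnegative weights, the order $1/N$ is nevertheless always attainable.

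\begin{theorem}\label{pos}
Let \textbf{H1)}--\textbf{H3)} hold, with $Q\ge0$ and $R\ge0$. For every $N\ge2$, the equation
$$(1+\tfrac1N)m=b_N+T_NQm$$
has a unique solution $m\in\HH$. It is real, and
$$\gap(u[m])\le\frac{4}{(N-1)^2}\sum_{j=1}^N\E[x_j(0)^TP_jx_j(0)]=O(1/N).$$
\end{theorem}

\emph{Proof.} Identity \eqref{square} with zero initial state gives
\begin{equation}\label{contr}
\|X_iw\|_Q^2\le\|w\|_{\Upsilon_i}^2 .
\end{equation}
For deterministic $w$ we have $\E X_iw=\Gamma_iBw$, so $\|Q^{1/2}\Gamma_iB\Upsilon_i^{-1/2}\|\le1$. Hence $0\le Q^{1/2}T_NQ^{1/2}\le I$. The real operator $T_NQ$ has the same nonzero spectrum, which proves unique solvability.

Let $\Sigma=\sum_j\pi_j$ and $e_j=x_j[m]-m$. Note that $\sum_j\E x_j[m]=(N+1)m$. Summing \eqref{square} gives
$$\sum_j\big(\|e_j\|_Q^2+\|u_j\|_R^2\big)=\Sigma+N\langle Qm,T_NQm\rangle-(N+2)\|m\|_Q^2\le\Sigma-2\|m\|_Q^2 .$$
Thus $\|e_i\|_Q^2\le\Sigma$. The average $e^{(N)}$ of the independent processes $e_j$ has mean $m/N$, so
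$$\|e^{(N)}\|_Q^2\le N^{-2}\Big(\|m\|_Q^2+\sum_j\|e_j\|_Q^2\Big)\le\Sigma/N^2 .$$
Put $f_i=e^{(N)}+e_i/(N-1)$. By \eqref{gradm} and \eqref{contr}, the increment \eqref{incr} is at least
$$-2\kappa\langle f_i,QX_iw\rangle+\kappa^2\|X_iw\|_Q^2\ge-\|f_i\|_Q^2\ge-\frac{4\Sigma}{(N-1)^2}.$$
\hfill$\Box$

\section{The Optimal Order of the Equilibrium Error}\label{sec:opt}

\subsection{A lower bound for decentralized strategies}

When A5) fails, a nearly consistent mean trajectory must have a large norm. Multiplicative noise turns this into large fluctuations, which a centralized deviator can exploit. The next condition ensures that both effects are present. Let
$$Y(\theta,\theta')=\int_0^\infty e^{\bar A_\theta^Tt}Qe^{\bar A_{\theta'}t}dt .$$

\textbf{H4)} For all $\theta\in\Theta$ and $\omega\in\mathbb R$, the matrices $D$ and $D+\bar C_\theta(\ii\omega-\bar A_\theta)^{-1}B$ have full column rank, and the pair $(B^TY(\theta,\theta),\bar A_\theta)$ is observable.

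The observability requirement holds, for example, if $Q>0$ and $B$ is invertible. The balance between consistency and size is measured by
$$\Phi_G(\eta)=\inf_{m\in\HH}\big\{\|L_Gm-b_G\|^2+\eta(1+\|m\|^2)\big\}.$$

\begin{lemma}\label{lower}
Let \textbf{H1)}--\textbf{H4)} hold. There is $N_1\geq N_0$ such that $\Phi_{F_N}(1/N)\le c\,(\gap(u)+1/N)$ for all $N\ge N_1$ and $u\in\mathcal U_d$.
\end{lemma}

\emph{Proof.} See Appendix \ref{appB}. \hfill$\Box$

\begin{theorem}\label{opt}
Let \textbf{H1)}--\textbf{H4)} hold. Let $\hat u$ be given by \eqref{strat} with $G=F_N$ and $\delta=N^{-1/2}$. Uniformly over $N\ge N_1$ and $\theta_1,\dots,\theta_N\in\Theta$,
$$\varepsilon_N^*+\frac1N\ \asymp\ \gap(\hat u)+\frac1N\ \asymp\ \Phi_{F_N}(1/N).$$
\end{theorem}

\emph{Proof.} For every $m\in\HH$,
$$(L_N-\ii\delta T_N)(m-m^\delta)=L_Nm-b_N-\ii\delta T_Nm .$$
Theorem \ref{lapthm} gives $\delta\|m^\delta\|\le c(\|L_Nm-b_N\|+\delta\|m\|)$. With \eqref{final}, this yields $\gap(\hat u)+1/N\le c\,\Phi_{F_N}(1/N)$. Combine this with Lemma \ref{lower} and $\varepsilon_N^*\le\gap(\hat u)$. \hfill$\Box$

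\subsection{The possible exponents}

Fix a probability measure $F$, and take $\Delta$ and $\lambda$ for $G=F$. Constants may now depend on $F$.

We use the local Smith form \cite{GS71}. Near an isolated zero $z_0$ of $\det\Delta$, there are analytic invertible matrices $U,V$ such that $U^{-1}\Delta V$ is diagonal, with entries that are nonnegative integer powers of $z-z_0$. Index the positive powers, over all zeros on the imaginary axis, by $l$. Each $l$ determines a zero $z_l$, a power $k_l\ge1$, columns $U_l,V_l$ of $U,V$, and rows $U^l,V^l$ of $U^{-1},V^{-1}$. They satisfy
\begin{equation}\label{smith}
\Delta V_l=(z-z_l)^{k_l}U_l,\qquad U^l\Delta=(z-z_l)^{k_l}V^l .
\end{equation}
For $0\le j<k_l$, put
$$\phi_{lj}(t)=\operatorname*{Res}_{z=z_l}\frac{e^{zt}V_l(z)}{(z-z_l)^{j+1}},\qquad \gamma_{lj}=1-\frac{2j+1}{2k_l}.$$
The function $e^{-z_lt}\phi_{lj}(t)$ is a polynomial with leading term $V_l(z_l)t^j/j!$. Hence the $\phi_{lj}$ are linearly independent modulo $\HH$.

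\begin{lemma}\label{expo}
Let \textbf{H2)}--\textbf{H3)} hold, and let $\mathcal S=\{m\in\HH_\lambda:L_Fm=b_F\}$.

i) The set $\mathcal S$ is nonempty. Each $m\in\mathcal S$ has a unique expansion $m=m_0+\sum_{l,j}\zeta_{lj}(m)\phi_{lj}$ with $m_0\in\HH$.

ii) As $\eta\downarrow0$, $\Phi_F(\eta)\asymp\eta^\gamma$, where
\begin{equation}\label{gamma}
\gamma=\max_{m\in\mathcal S}\ \min\{\gamma_{lj}:\zeta_{lj}(m)\ne0\},\qquad \min\emptyset:=1 .
\end{equation}
\end{lemma}

\emph{Proof.} See Appendix \ref{appC}. \hfill$\Box$

\begin{theorem}\label{rate}
Let \textbf{H1)}--\textbf{H4)} hold, and let $d(F_N,F)=O(N^{-1/2})$. If $L_Fm=b_F$ has a solution in $\HH$, then $\varepsilon_N^*=O(1/N)$. Otherwise, as $N\to\infty$,
$$\varepsilon_N^*\asymp N^{-\gamma},$$
and the exponent \eqref{gamma} is a rational number in $[1/2,1)$ whose reduced denominator is even.
\end{theorem}

\emph{Proof.} The residuals $L_Nm-b_N$ and $L_Fm-b_F$ differ in norm by at most $cN^{-1/2}(1+\|m\|)$. Hence $\Phi_{F_N}(1/N)\asymp\Phi_F(1/N)$. Theorem \ref{opt} and Lemma \ref{expo} give $\varepsilon_N^*+1/N\asymp N^{-\gamma}$.

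By \eqref{gamma}, $\gamma=1$ exactly when $\mathcal S$ meets $\HH$. Otherwise $\gamma$ is one of the numbers $\gamma_{lj}<1$, each of which is an odd integer divided by an even one. Finally, testing $\Phi_F(\delta^2)$ with $m^\delta$ and using Theorem \ref{lapthm} gives $\Phi_F(\delta^2)\le c\delta$. Thus $\gamma\ge1/2$. \hfill$\Box$

\begin{remark}
The slow rates are caused by the noise. If $C=D=0$, then $x_j[m]-\E x_j[m]$ does not depend on $m$, and the term $\|m\|^2/N$ in \eqref{upper} becomes $\|m\|^2/N^2$. The choice $G=F_N$, $\delta=1/N$ then gives $O(1/N)$ under \textbf{H1)}--\textbf{H3)}.
\end{remark}

\subsection{The case with uniform agents}

Let $\Theta$ be a single point, so that $d(F_N,F)=0$. With $p=\Gamma^*Qm$, the set $\mathcal S$ consists of the first components of the solutions $(m,p)\in\HH_\lambda\times\HH_\lambda$ of
\begin{equation}\label{ham}
\frac d{dt}\begin{bmatrix}m\\p\end{bmatrix}=M\begin{bmatrix}m\\p\end{bmatrix},\qquad
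M=\begin{bmatrix}\bar A&S\\-Q&-\bar A^T\end{bmatrix},\qquad m(0)=\bar x_0 .
\end{equation}
A Schur complement gives $\det(z-M)=\det(z-\bar A)\det(z+\bar A^T)\det\Delta(z)$.

\begin{proposition}\label{all}
Let $\rho\ge0$, and let $\gamma\in[1/2,1)$ be a rational number with even reduced denominator. There is a single-input model with uniform agents that satisfies \textbf{H1)}--\textbf{H4)} and has $\varepsilon_N^*\asymp N^{-\gamma}$.
\end{proposition}

\emph{Proof.} Write $\gamma=1-\frac{2j+1}{2k}$ with $0\le 2j<k$, and take $n=k$. Let $(\bar A,B)$ be the controllable companion pair with
$$(z-\bar A)^{-1}B=(1,z,\dots,z^{k-1})^T/(z+1)^k .$$
Let $Q=\operatorname{diag}(q_0,\dots,q_{k-1})$, where $\sum_lq_ls^l=(s+1)^k-(s-1)^k$. Let $P$ solve $\bar A^TP+P\bar A+\frac14P+Q=0$, and set
$$A=\bar A+\tfrac\rho2I,\qquad C=\tfrac12I,\qquad D=-2B,\qquad R=1-D^TPD .$$
Then \eqref{are} holds with $K=0$ and $\Upsilon=1$. Since $\bar A+\frac18I$ is Hurwitz, \textbf{H3)} holds.

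The vector $D+C(z-\bar A)^{-1}B=2(z-\bar A)^{-1}(\bar A+\frac14-z)B$ is nonzero for imaginary $z$. Next,
$$\Psi(z):=B^T(-z-\bar A^T)^{-1}Q(z-\bar A)^{-1}B=1-\frac{(z^2+1)^k}{(z^2-1)^k}.$$
The identity $\bar A^TY+Y\bar A+Q=0$ gives $\Psi(z)=f(z)+f(-z)$, where $f(z)=B^TY(z-\bar A)^{-1}B$. So $f$ has a pole of order $k$ at $-1$, and its $k$-dimensional realization is observable. This proves \textbf{H4)}.

We have $\det\Delta=1-\Psi$, and $I-\Delta$ has rank at most one. The Smith form at each of $\pm\ii$ therefore has a single positive power, equal to $k$. Also $\det(z-M)=(z^2+1)^k$.

Each solution of the differential equation in \eqref{ham} has $m=(\xi,\dot\xi,\dots,\xi^{(k-1)})^T$ with $(\partial_t^2+1)^k\xi=0$. If $\xi=0$, then $B^Tp\equiv0$, and $p=0$ by controllability. Counting dimensions shows that every such $\xi$ occurs. If $q\geq1$ is the least integer with $(\partial_t^2+1)^q\xi=0$, the inner minimum in \eqref{gamma} equals $1-\frac{2q-1}{2k}$.

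The values $m(0)$ arising from $\ker(\partial_t^2+1)^q$ form a subspace $\mathcal V_q$ of dimension $\min(2q,k)$, which has a real basis. Since $2j<k$, we can choose a real $\bar x_0\in\mathcal V_{j+1}\setminus\mathcal V_j$. Then \eqref{gamma} equals $\gamma$, and Theorem \ref{rate} applies. \hfill$\Box$

\section{A Scalar Example}\label{sec:ex}

In the original variables, consider
$$dx_i=(u_i-x_i)dt+(x_i-u_i)dW_i,\qquad
J_i=\E\int_0^\infty e^{-2t}\big\{3|x_i-x^{(N)}|^2+Ru_i^2\big\}dt .$$
Assume \textbf{H1)}, $\bar x_0\ne0$ and $R>-1$. Then $P=1$, $K=0$, $\Upsilon=1+R$, $\bar A=-2$ and $\bar C=1$, so \textbf{H3)} holds. Condition \textbf{H4)} holds because $Y=3/4$ and $D+\bar C(z-\bar A)^{-1}B=-(z+1)/(z+2)$. Moreover,
$$\Delta(z)=\frac{\mu-z^2}{4-z^2},\qquad \mu=\frac{1+4R}{1+R},$$
and \eqref{ham} reduces to $\ddot m=\mu m$. Theorem \ref{rate} gives three regimes.

\begin{center}
\begin{tabular}{c|c|c|c}
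control weight & imaginary zeros of $\Delta$ & A5) & $\varepsilon_N^*$\\ \hline
$R>-1/4$ & none & holds & $O(N^{-1})$\\
$R=-1/4$ & one double zero & fails & $\asymp N^{-3/4}$\\
$-1<R<-1/4$ & two simple zeros & fails & $\asymp N^{-1/2}$
\end{tabular}
\end{center}

Thus the order in Theorem \ref{main} is optimal on a whole interval of weights. By Theorem \ref{opt}, one formula attains all three orders. In the original variables, \eqref{strat} reads
$$\hat u_i(t)=\frac{3\bar x_0}{1+R}\,\re\frac{e^{(1-\nu)t}}{2+\nu},\qquad
\nu^2=\mu-\frac{\ii}{(1+R)\sqrt N},\quad \re\nu>0 .$$

\section{Concluding Remarks}\label{sec:end}

Under \textbf{H1)}--\textbf{H3)}, decentralized asymptotic Nash equilibria exist whether or not the consistency equation is solvable. Under the further assumptions of Theorem \ref{rate}, solvability decides whether the error can be $O(1/N)$.

The strategies \eqref{strat} satisfy $\|x_i\|^2\le c/\delta$, which is not uniform in $N$. Some growth is unavoidable when $F_N\to F$ and A5) fails. Indeed, if $\gap\to0$ and $\|\E x^{(N)}\|$ stayed bounded, then by \eqref{res} a weak limit point of $\E x^{(N)}$ would solve $L_Fm=b_F$.

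The proof of Lemma \ref{heart} relies on the Hamiltonian structure of the tracking cost. Nonsymmetric couplings and coupled dynamics are not covered here.

\appendix

\section{Proofs of Lemma \ref{basic} and Lemma \ref{fred}}\label{appA}

\emph{Proof of Lemma \ref{basic}.} For $u_i\in\mathcal U_{c,i}$, put $v_i=u_i-K_ix_i\in L^2_{\mathcal F}$. Apply It\^o's formula to $x_i^TP_ix_i$ and use \eqref{are}. Letting time go to infinity along a sequence on which $\E|x_i(t)|^2\to0$ gives \eqref{square}.

Mean-square stability implies that the map
$$\Lambda_\theta(Z)=\bar A_\theta^TZ+Z\bar A_\theta+\bar C_\theta^TZ\bar C_\theta$$
is invertible and that $Z_\theta=-\Lambda_\theta^{-1}(I)>0$. For any $v_i\in L^2_{\mathcal F}$, It\^o's formula for $x_i^TZ_ix_i$ and Young's inequality give
\begin{equation}\label{stab}
\|x_i\|^2\le c(\E|x_i(0)|^2+\|v_i\|^2).
\end{equation}
The constant depends only on bounds for $Z_i,\bar C_i,B,D$. Hence every $v_i$ is admissible. By \eqref{square}, $x^TP_\theta x$ is the minimal cost from the state $x$, so $P_\theta$ is unique.

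The derivative of the left side of \eqref{are} with respect to $P$ is $\Lambda_\theta$. The implicit function theorem gives a local solution depending continuously on $A_\theta$. Positivity of $\Upsilon$ and stability persist along it, so it coincides with $P_\theta$ by uniqueness. Thus $P_\theta$ and $Z_\theta$ are continuous, and \eqref{stab} is uniform on $\Theta$. Taking expectations in the stable system shows that each $\bar A_\theta$ is Hurwitz. Compactness gives the exponential bound. This proves i) and ii).

For iii), write
$$(X_iw)(t)=(\Gamma_iBw)(t)+\int_0^te^{\bar A_i(t-s)}(\bar C_iX_iw+Dw)(s)\,dW_i(s).$$
The process $W_i$ remains a Brownian motion when $\bigvee_{j\ne i}\mathcal F^j_\infty$ is added to the filtration at time zero. The stochastic integral is therefore orthogonal to $y(t)$. So $\langle y,X_iw\rangle=\langle B^T\Gamma_i^*y,w\rangle$, and conditioning on $\mathcal F_t$ gives iii). \hfill$\Box$

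\emph{Proof of Lemma \ref{fred}.} The function $p_\theta=\Gamma_\theta^*Qm$ solves $\dot p_\theta=-\bar A_\theta^Tp_\theta-Qm$. Hence
$$\mathcal Lp_\theta=(-z-\bar A_\theta^T)^{-1}\big[Q\,\mathcal Lm-(\Pi m)(\theta)\big].$$
Substituting this into
$$\mathcal L(L_Gm-b_G)=\mathcal Lm-\int(z-\bar A_\theta)^{-1}(\bar x_0+S_\theta\mathcal Lp_\theta)\,dG$$
gives \eqref{lap}. The matrix $\Delta^{-1}$ is bounded on $\re z=\lambda$. Plancherel's theorem and \eqref{lap} with $\bar x_0=0$ yield
$$\|m\|_{(\lambda)}\le c_G\big(\|L_Gm\|_{(\lambda)}+|\Pi m|_\infty\big).$$
The map $\Pi:\HH_\lambda\to C(\Theta,\mathbb C^n)$ is compact by the Arzel\`a--Ascoli theorem. Applying the estimate to differences proves the subsequence property. That property makes the unit ball of the kernel compact and makes $L_G$ bounded below on the orthogonal complement of the kernel. \hfill$\Box$

\section{Proof of Lemma \ref{lower}}\label{appB}

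Put $\varepsilon=\gap(u)$, $m=\E x^{(N)}$, $\tilde x_j=x_j-\E x_j$ and $\beta=\max_j\|x_j\|$. Throughout, $N$ exceeds a threshold independent of $u$ and of the agents' parameters.

\emph{Step 1: $u$ is close to $u[m]$.} By \eqref{grad},
$$\nabla_i=\Upsilon_i(v_i-v_i[m])-\frac1N\sum_{j\ne i}X_i^*Q\tilde x_j-\frac1NX_i^*Q(\tilde x_i+x_i-x^{(N)}).$$
The last term has norm at most $c\beta/N$. The first term is $\mathcal F^i_t$-adapted. By Lemma \ref{basic} iii), $X_i^*Q\tilde x_j$ is centered and $\mathcal F^j_t$-adapted for $j\neq i$. The first term and the summands are therefore mutually orthogonal. Lemma \ref{gaplem} gives
\begin{equation}\label{orth}
\|v_i-v_i[m]\|^2+\frac1{N^2}\sum_{j\ne i}\|X_i^*Q\tilde x_j\|^2\le c\Big(\varepsilon+\frac{\beta^2}{N^2}\Big).
\end{equation}
Consequently $\beta^2\le c(1+\|m\|^2+\varepsilon+\beta^2/N^2)$. Absorbing the last term bounds the right side of \eqref{orth} by $c\tau$, where
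$$\tau=\varepsilon+(1+\|m\|^2)/N^2 .$$
Thus $\|x_j-x_j[m]\|^2\le c\tau$ for all $j$. Averaging expectations gives
\begin{equation}\label{res}
\|L_Nm-b_N\|^2\le c\tau .
\end{equation}
This step does not use \textbf{H4)}.

\emph{Step 2: the fluctuations control $v_j[m]$.} Let $\chi_j=x_j[m]-\E x_j[m]$. Since $\|\chi_j-\tilde x_j\|^2\le c\tau$, \eqref{orth} implies
\begin{equation}\label{fluct}
\sum_{j\ne i}\|X_i^*Q\chi_j\|^2\le cN^2\tau\qquad\text{for every }i.
\end{equation}
We have $d\chi_j=\bar A_j\chi_jdt+\sigma_jdW_j$, where $\sigma_j=\bar C_jx_j[m]+Dv_j[m]$. For $j\neq i$, Lemma \ref{basic} iii) gives $X_i^*Q\chi_j=B^TY(\theta_i,\theta_j)\chi_j$. By It\^o's isometry,
$$\|X_i^*Q\chi_j\|^2\ge\|\sigma_j\|^2_{\mathcal O(\theta_i,\theta_j)},\qquad
\mathcal O(\theta,\theta')=\int_0^\infty e^{\bar A_{\theta'}^Tt}Y(\theta,\theta')^TBB^TY(\theta,\theta')e^{\bar A_{\theta'}t}dt .$$
The matrix $\mathcal O$ is continuous, and it is positive definite on the diagonal by \textbf{H4)}. So $\Theta$ has a fixed finite partition such that $\mathcal O(\theta,\theta')\ge c^{-1}I$ whenever $\theta,\theta'$ lie in the same cell. Furthermore,
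$$\E\sigma_j=\bar C_je^{\bar A_jt}\bar x_0+(D+\bar C_j\Gamma_jB)v_j[m].$$
By \textbf{H4)} and compactness, the transfer function of the causal operator $D+\bar C_j\Gamma_jB$ is uniformly bounded below on the imaginary axis. Plancherel's theorem gives $\|v_j[m]\|^2\le c(1+\|\sigma_j\|^2)$. Hence
$$\|v_j[m]\|^2\le c(1+\|X_i^*Q\chi_j\|^2)$$
whenever $i\ne j$ and $\theta_i,\theta_j$ share a cell.

\emph{Step 3: the bound on $m$.} Choose one agent $i$ in each occupied cell, and sum \eqref{fluct} over these agents. For the chosen agents themselves, use $\|v_i[m]\|\le c\|m\|$. This gives
$$\frac1N\sum_j\|v_j[m]\|^2\le c\Big(1+N\tau+\frac{\|m\|^2}{N}\Big).$$
Now $m=(L_Nm-b_N)+b_N+\frac1N\sum_j\Gamma_jBv_j[m]$. Using \eqref{res}, we get
$$\|m\|^2\le c(1+N\varepsilon+\|m\|^2/N).$$
For large $N$, it follows that $\|m\|^2\le c(1+N\varepsilon)$. Together with \eqref{res}, this proves the lemma. \hfill$\Box$

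\section{Proof of Lemma \ref{expo}}\label{appC}

Write $L=L_F$ and $b=b_F$.

\emph{Part i).} By Theorem \ref{lapthm}, $\|Lm^\delta-b\|\le c\sqrt\delta\to0$. The range of $L$ in $\HH_\lambda$ is closed, so $\mathcal S\ne\emptyset$.

For any $m\in\HH_\lambda$, let $\zeta_{lj}(m)$ be the Taylor coefficient of $U^lg_m$ of order $k_l-1-j$ at $z_l$. By \eqref{gbound}, $\zeta=(\zeta_{lj})$ is a continuous affine map on $\HH_\lambda$.

Let $m\in\mathcal S$. By \eqref{lap}, $\mathcal Lm=\Delta^{-1}g_m$ on $\re z=\lambda$. Near an imaginary zero $z_0$, the Smith form shows that $\Delta^{-1}g_m$ differs by an analytic function from
$$\sum_{l:\,z_l=z_0}\ \sum_{j<k_l}\zeta_{lj}(m)(z-z_0)^{-j-1}V_l(z).$$
The principal part of $(z-z_l)^{-j-1}V_l(z)$ is $\mathcal L\phi_{lj}$. So the transform of $m_0=m-\sum\zeta_{lj}(m)\phi_{lj}$ extends analytically to $|\re z|\le\lambda$, where it is $O((1+|z|)^{-1})$. Shifting the inversion contour to the imaginary axis gives $m_0\in\HH$. Uniqueness follows from the independence of the $\phi_{lj}$ modulo $\HH$.

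If two elements of $\mathcal S$ have the same $\zeta$, their difference lies in $\HH\cap\ker L$, which is zero by Lemma \ref{heart}. Since $\mathcal S$ is a finite-dimensional affine space,
\begin{equation}\label{inj}
\|m\|_{(\lambda)}\le c(1+|\zeta(m)|),\qquad m\in\mathcal S .
\end{equation}

\emph{Part ii), upper bound.} For $|\re z|<\lambda$ and $y\in\mathbb C^n$, direct integration gives
\begin{equation}\label{expid}
L(e^{zt}y)=e^{zt}\Delta(z)y+\Xi(z,t)y,\qquad
\Xi(z,t)=\int e^{\bar A_\theta t}(z-\bar A_\theta)^{-1}S_\theta(-z-\bar A_\theta^T)^{-1}Q\,dF .
\end{equation}
Here $|\Xi(z,t)|\le ce^{-2at}$.

Fix $(l,j)$. Put $k=k_l$, $h=\eta^{1/(2k)}$ and $\psi(s)=(1-(1+s)^{-k})^k$. Choose $\varrho\in(0,\lambda)$ so that \eqref{smith} holds near the disc $|z-z_l|\le\varrho$. For $h<\varrho/2$, define
$$\phi_{lj}^\eta(t)=\frac1{2\pi\ii}\oint_{|w|=\varrho}\psi(w/h)\,w^{-j-1}e^{(z_l+w)t}V_l(z_l+w)\,dw .$$
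Since $\psi$ vanishes to order $k$ at zero, the only pole is $w=-h$. Shrinking the contour to $|w+h|=h/2$ gives $|\phi_{lj}^\eta(t)|\le ch^{-j}e^{-ht/2}$. Hence
$$\eta\|\phi^\eta_{lj}\|^2\le ch^{2k-2j-1}=c\eta^{\gamma_{lj}} .$$
By \eqref{expid} and \eqref{smith}, with $z=z_l+w$,
$$L(\phi_{lj}^\eta-\phi_{lj})=\frac1{2\pi\ii}\oint_{|w|=\varrho}(\psi(w/h)-1)\,w^{-j-1}\big[w^ke^{zt}U_l(z)+\Xi(z,t)V_l(z)\big]dw .$$
In the first term, the summand $-1$ contributes nothing, because $k-j-1\ge0$. Shrinking the contour bounds the rest of that term by $ch^{k-j}e^{-ht/2}$. The second term is at most $ch^ke^{-2at}$, since $|\psi(w/h)-1|\le ch^k$ on $|w|=\varrho$. Thus $\|L(\phi_{lj}^\eta-\phi_{lj})\|^2\le c\eta^{\gamma_{lj}}$.

Take $m\in\mathcal S$ attaining the maximum in \eqref{gamma}. Test $\Phi_F(\eta)$ with $m_0+\sum\zeta_{lj}(m)\phi_{lj}^\eta\in\HH$, whose residual is $\sum\zeta_{lj}(m)L(\phi_{lj}^\eta-\phi_{lj})$. This gives $\Phi_F(\eta)\le c\eta^\gamma$.

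\emph{Part ii), lower bound.} Since $\Phi_F(\eta)\ge\eta$, we may assume $\gamma<1$. Let $m\in\HH$, and put
$$f=Lm-b,\qquad \mathcal J=\|f\|^2+\eta(1+\|m\|^2).$$
Fix $l$, with $k$ and $h$ as above. At $z=z_l+\ii\omega$, $|\omega|\le h$, equations \eqref{lap} and \eqref{smith} give $|U^lg_m|\le c(|\mathcal Lf|+h^k|\mathcal Lm|)$. By Plancherel's theorem,
$$\int_{-h}^h|(U^lg_m)(z_l+\ii\omega)|^2d\omega\le c\mathcal J .$$
On this segment, $U^lg_m$ differs from its Taylor polynomial of degree $k-1$ by at most $ch^k(1+\|m\|_{(\lambda)})$. Rescale to $[-1,1]$ and use the equivalence of norms on polynomials of degree less than $k$. Summing over $l$, we obtain
\begin{equation}\label{jets}
\sum_{l,j}\eta^{\gamma_{lj}}|\zeta_{lj}(m)|^2\le c\mathcal J+c\eta(1+\|m\|_{(\lambda)}^2)\le c\mathcal J .
\end{equation}

Because $L$ has closed range in $\HH_\lambda$, there is $m'\in\mathcal S$ with $\|m-m'\|_{(\lambda)}\le c\|f\|$. Then $|\zeta(m)-\zeta(m')|^2\le c\mathcal J$, so the left side of \eqref{jets} is also at most $c\mathcal J$ with $m'$ in place of $m$.

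Project the affine space $\zeta(\mathcal S)$ onto the coordinates with $\gamma_{lj}\le\gamma$. By \eqref{gamma}, the image does not contain zero. Being a finite-dimensional affine space, it has positive distance from zero. For $\eta\leq1$ it follows that
$$\eta^\gamma\le c\sum_{l,j}\eta^{\gamma_{lj}}|\zeta_{lj}(m')|^2\le c\mathcal J .$$
Taking the infimum over $m$ finishes the proof. \hfill$\Box$

\end{document}
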